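# Cross-UCB Contextual Bandit: One Random Bit of a Response Can Beat Its CLIPScore in Prompt-Aware Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Online methods for prompt-aware selection of generative models, such as PAK-UCB, record the score of each response and discard the response. We ask whether the score is the right thing to record. Consider $G$ models, $T$ rounds, and the CLIPScore in dimension $d$. Suppose that each model's mean response embedding is a degree-$q$ polynomial of the prompt, with noise level $\sigma$ in every direction. For long horizons, and up to a factor $\log T$, we prove that the minimax regret is $\sqrt{VGd^qT}$, where $V=\sigma^2d$ if the exact score is kept, $V=\sigma^2+1/b$ if $b$ bits of the response are kept, and $V=\sigma^2$ if the whole response is kept. At constant noise level, a learner that keeps one random bit per response, and never sees a score, therefore beats every score-based algorithm by a factor of about $\sqrt d$. We also determine which finite score functions make one bit as good as the whole response. They are those that can be written, after shifting and rescaling, as inner products of bounded embeddings.

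## 1. Introduction

The best generative model for one prompt may be a poor choice for another. Hu, Leung and Farnia (2025) treat the choice of a model as a contextual bandit problem. Their PAK-UCB algorithm fits a kernel regression of scores on prompts for each model, and they bound the regret of a staged variant by $\widetilde O(\sqrt{d_{\rm eff}GT})$. Their main score is the CLIPScore, an inner product between embeddings of the prompt and the response.

In their protocol the learner retains the prompt, the model and the score. In most bandit problems there is nothing else to retain. Here the learner receives a response and computes the score itself, so it could record something else. For example, it could keep an old image and score it against a new prompt.

This work determines how the optimal regret depends on what is recorded. Let the embeddings be unit vectors in $\mathbb R^d$, and let each model's mean response be a polynomial of degree $q$ in the prompt. For $q=2$ the mean scores are cubic, as in the polynomial kernel used by Hu et al. The directional noise variance $\sigma^2$ may range from order $1/d$ to $1$. We obtain the following long-horizon rates.

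| Record kept in each round | Minimax regret, up to $\log T$ |
|---|---|
| The exact score | $\sigma\sqrt{Gd^{q+1}T}$ |
| $b$ bits of the response | $\sqrt{(\sigma^2+1/b)\,Gd^{q}T}$ |
| The whole response | $\sigma\sqrt{Gd^{q}T}$ |

Thus discarding the response costs one degree of the kernel. One bit is at least as good as the exact score, and $1/\sigma^2$ bits are necessary and sufficient to match the whole response.

The intuition is that a single projection measures one direction out of $d$, which multiplies its effective variance by $d$. The score projects the response on its own prompt, where the variance can be $\sigma^2$. A unit vector has total variance at most one, so its average variance along a random direction is at most $1/d$.

Our contributions are:

- Cross-UCB, an algorithm that evaluates past records against the current prompt and applies to any kernel.
- Matching lower bounds for all three records, including adaptively chosen $b$-bit encoders.
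- A characterization of the one-bit regret of every finite score function by a factorization norm.

## 2. Related Work

**Prompt-aware selection.** PAK-UCB builds on linear and kernelized bandits (Auer, 2002; Chu et al., 2011; Valko et al., 2013), whose staged elimination we also use. DAK-UCB (Jafari & Farnia, 2026) stores outputs to measure diversity, but estimates fidelity from each output's own score. Our lower bound for the score record covers all such estimates.

**Feedback beyond the reward.** The closest model is cross-learning (Balseiro et al., 2019), where an action reveals its rewards in other contexts. In our setting a response depends on the prompt that produced it, so its score against another prompt is a biased sample of that prompt's reward. We correct this with conditional mean embedding weights (Song et al., 2009). Chowdhury et al. (2020) and Wang & Jones (2026) use such vector-valued regression in Bayesian optimization. Our upper bounds for the whole response adapt these known ideas. To our knowledge, the minimax comparison with the score and with $b$ bits is new.

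**Learning from few bits.** Communication-constrained bandits compress the reward and aim to match the uncompressed regret (Hanna et al., 2022; Lau et al., 2026). Our bits describe the response, and they can outperform the uncompressed reward. The sign sketch is standard (Charikar, 2002; Plan & Vershynin, 2013), as is the information inequality in Lemma 3 (see Acharya et al., 2023).

**Factorization norms.** Edmonds et al. (2020) characterize non-interactive locally private query release by the approximate $\gamma_2$ norm. We follow their plan of using a factorization for the upper bound and its dual for the lower bound. Our result concerns long-horizon bandit regret and allows interactive encoders.

## 3. Preliminaries

### 3.1 Kernel Ridge Regression

Let $k(y,z)=\langle\phi(y),\phi(z)\rangle$ be a kernel and let $\nu>0$. For prompts $(y_i)_{i\in\Psi}$ with kernel matrix $K$, put $k_y=[k(y_i,y)]_{i\in\Psi}$. The regression weights and the width at $y$ are
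$$\beta(y)=(K+\nu^2I)^{-1}k_y,\qquad \widehat\sigma(y)^2=k(y,y)-k_y^\top\beta(y).\tag{1}$$
Let $\Gamma$ be the supremum of $\log\det(I+K/\nu^2)$ over all sequences of $T$ prompts. If the features have dimension $p$, then $\Gamma\le p\log(1+T\sup_yk(y,y)/\nu^2)$.

A variable $X$ is *$\nu$-sub-Gaussian* if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\nu^2/2}$ for all $\lambda$.

### 3.2 CLIPScore and Factorized Scores

A score $s:\mathcal Y\times\mathcal X\to[-1,1]$ has a *$\gamma$-factorization* if, in some Euclidean space,
$$s(y,x)=s_0(y)+\langle a_y,v_x\rangle,\qquad\|a_y\|\le\gamma,\quad\|v_x\|=1.\tag{2}$$
Let $\gamma(s)$ be the infimum of such $\gamma$. It is at least the half-range
$$\omega(s)=\tfrac12\sup_{y,x,x'}|s(y,x)-s(y,x')|.$$

By *CLIPScore* we mean $s(y,x)=\langle y,x\rangle$ on $\mathbb S^{d-1}\times\mathbb S^{d-1}$, which has $\gamma=1$. The original definition rescales this value and clips it at zero (Hessel et al., 2021). Clipping has no effect when every response has a nonnegative inner product with its own prompt. This holds in all our hard CLIPScore instances.

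## 4. Model Selection as a Contextual Bandit Problem with Records

There are $G\ge2$ models and $T\ge2$ rounds, and the score function is known.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The learner sees an independent prompt $y_t\sim\rho$ and chooses a model $g_t$.
> 2. The model generates $x_t\sim P_{g_t}(\cdot\mid y_t)$.
> 3. The learner retains $(y_t,g_t,r_t)$, where $r_t$ is the *record* of $x_t$.

We compare three records.

- **Score:** $r_t=s(y_t,x_t)$. This is the protocol of Hu et al.
- **$b$ bits:** $r_t=f_t(x_t)\in\{0,1\}^b$. The encoder $f_t$ may depend on the retained history, $y_t$, $g_t$ and the learner's random seed.
- **Response:** $r_t=x_t$.

In every case, with $s_g(y)=\mathbb E_{x\sim P_g(\cdot|y)}s(y,x)$,
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_gs_g(y_t)-s_{g_t}(y_t)\Big).$$
For a class of instances, $R_{\rm score}$, $R_b$ and $R_{\rm resp}$ denote the minimax expected regrets under the three records.

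## 5. A Cross-Scoring Approach for Prompt-based Selection

**Assumption 1 (Cross-realizability).** For each model $g$ and prompt $y$ there is a vector $w_{g,y}$ of norm at most one with the following property. If $z\in\operatorname{supp}\rho$ and $x\sim P_g(\cdot\mid z)$, then $s(y,x)$ is $\sigma$-sub-Gaussian with mean $\langle w_{g,y},\phi(z)\rangle$.

**Remark 1.** Hu et al. assume regularity of the mean score $s_g$, whereas Assumption 1 concerns the generator. Some condition on the generator is needed for responses to help. A model that answers $y$ with $\pm y$ can have any mean CLIPScore function, and its response contains nothing beyond its score.

### 5.1 The Cross-UCB Algorithm

Cross-UCB turns each record into a *label* $\ell_t$, which is a function on prompts. With the response record, $\ell_t(y)=s(y,x_t)$ and the label noise is $\nu=\sigma$. When a prompt arrives, the algorithm evaluates the old labels at that prompt and regresses the resulting numbers.

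> **Algorithm 1 (Cross-UCB).** The inputs are $k$, $\nu$ and a confidence level $\delta$. Set $M=\lceil\log_2T\rceil$ and $\eta=1+\sqrt{2\log(2GMT/\delta)}$. All index sets $\Psi_g^m$ start empty.
>
> In round $t$, mark all models active. For stages $m=1,\dots,M$:
> 1. For each active $g$, compute $\beta(y_t)$ and $\widehat\sigma_g=\widehat\sigma(y_t)$ from (1) on $\Psi_g^m$. Set $\widehat\mu_g=\sum_{i\in\Psi_g^m}\beta_i(y_t)\,\ell_i(y_t)$.
> 2. If some active $g$ has $\eta\widehat\sigma_g>2^{-m}$, query the first such model, add $t$ to $\Psi_g^m$, and end the round.
> 3. Otherwise deactivate every $g$ whose $\widehat\mu_g$ is more than $2^{1-m}$ below the largest active estimate.
>
> If no stage ends the round, query the first active model.

### 5.2 Cross-UCB with Random Sign Features

Suppose that $s$ has the factorization (2). From the learner's seed, draw independent standard Gaussian vectors $\xi_{t,1},\dots,\xi_{t,b}$. Record the bits $r_{t,l}=\operatorname{sign}\langle\xi_{t,l},v_{x_t}\rangle$ and use the label
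$$\ell_t(y)=s_0(y)+\frac{\sqrt{\pi/2}}{b}\sum_{l=1}^br_{t,l}\langle\xi_{t,l},a_y\rangle.\tag{3}$$
This encoder uses neither the prompt nor the history.

**Theorem 1 (Regret, informal).** Under Assumption 1, Cross-UCB has regret $\widetilde O(\nu\sqrt{G\Gamma T}+G\Gamma)$. Here $\nu^2=\sigma^2$ for the response record and $\nu^2=\sigma^2+\pi\gamma^2/(2b)$ for the $b$-bit record.

Appendix A contains the precise statement and its proof.

## 6. Minimax Results

### 6.1 CLIPScore

Let $\phi$ be the feature map of $k_q(y,z)=(1+\langle y,z\rangle)^q$. The class $\mathcal C(d,q,\sigma)$ contains all CLIPScore instances, with arbitrary $\rho$, that satisfy the following for every $g$, every $z\in\operatorname{supp}\rho$ and $x\sim P_g(\cdot\mid z)$:

- $\mathbb Ex=W_g\phi(z)$, where $\|W_g\|_{\rm op}\le1$.
- $\langle y,x\rangle$ is $\sigma$-sub-Gaussian for every unit vector $y$.

These instances satisfy Assumption 1 with $w_{g,y}=W_g^\top y$. The second condition is automatic for $\sigma=1$.

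**Theorem 2 (Minimax regret, informal).** On $\mathcal C(d,q,\sigma)$, the three rates in Section 1 hold for $T\ge Gd^{2q+2}$.

For linear generators the separation begins much earlier.

**Proposition 1.** On $\mathcal C(d,1,1)$ with $d\ge6$, there are absolute constants $c,C>0$ such that, for all $T\ge Gd$,
$$R_1\le C\sqrt{GdT}\log T,\qquad R_{\rm score}\ge c\min\big\{d\sqrt{GT},\ (Gd)^{1/4}T^{3/4}\big\}.$$

Both results are proved in Appendix B.

### 6.2 General Scores

Fix a finite table $s:\mathcal Y_0\times\mathcal X\to[-1,1]$. In the class $\mathcal T(s,p)$, a prompt is a pair $(j,y)\in[p]\times\mathcal Y_0$, and a response $x$ receives score $s(y,x)$. Each model has an arbitrary response distribution for each category $j$, and $\rho$ is arbitrary. Assumption 1 holds with the kernel $p\,\mathbf 1\{j=j'\}$ and $\sigma=\omega(s)$.

**Theorem 3 (One-bit regret, informal).** For fixed $G$ and large $T$, the class $\mathcal T(s,p)$ has $R_{\rm resp}\asymp\omega(s)\sqrt{pT}$ and $R_1\asymp\gamma(s)\sqrt{pT}$. The implied constants do not depend on the table.

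Hence, over any family of tables, one bit matches the response up to a constant exactly when $\gamma(s)/\omega(s)$ is bounded. The inner-product form of the CLIPScore is therefore necessary for this phenomenon as well as sufficient. Appendix C gives the dependence on $G$ and the proof.

## 7. Conclusion

When responses vary regularly with the prompt, recording only the CLIPScore loses a factor of about $\sqrt d$ in minimax regret, and about $1/\sigma^2$ random bits recover it. For general finite scores, a factorization norm determines the value of one bit.

Our results are theoretical, and we have not tested Assumption 1 on real generators. Logarithmic gaps remain, in $T$ for Theorem 2 and in $G$ for Theorem 3. The full trade-off at short horizons is also open.

## References

- Acharya, Canonne, Sun, Tyagi (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS.
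- Audibert, Bubeck (2009). Minimax policies for adversarial and stochastic bandits. COLT.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Balseiro, Golrezaei, Mahdian, Mirrokni, Schneider (2019). Contextual bandits with cross-learning. arXiv:1809.09582.
- Charikar (2002). Similarity estimation techniques from rounding algorithms. STOC.
- Chowdhury, Oliveira, Ramos (2020). Active learning of conditional mean embeddings via Bayesian optimisation. UAI.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. AISTATS.
- Edmonds, Nikolov, Ullman (2020). The power of factorization mechanisms in local and central differential privacy. arXiv:1911.08339.
- Hanna, Yang, Fragouli (2022). Solving multi-arm bandit using a few bits of communication. AISTATS.
- Hessel, Holtzman, Forbes, Le Bras, Choi (2021). CLIPScore: A reference-free evaluation metric for image captioning. EMNLP.
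- Hu, Leung, Farnia (2025). PAK-UCB contextual bandit: An online learning approach to prompt-aware selection of generative models and LLMs. ICML; arXiv:2410.13287.
- Jafari, Farnia (2026). DAK-UCB: Diversity-aware prompt routing for LLMs and generative models. arXiv:2603.23140.
- Lau, McMorrow, Jamieson, Scarlett (2026). Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976.
- Lee, Shraibman, Špalek (2008). A direct product theorem for discrepancy. CCC.
- Plan, Vershynin (2013). Robust 1-bit compressed sensing and sparse logistic regression. IEEE Trans. Inf. Theory.
- Song, Huang, Smola, Fukumizu (2009). Hilbert space embeddings of conditional distributions with applications to dynamical systems. ICML.
- Valko, Korda, Munos, Flaounas, Cristianini (2013). Finite-time analysis of kernelised contextual bandits. UAI.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
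- Wang, Jones (2026). Bayesian optimization with structured measurements: A vector-valued RKHS framework. arXiv:2605.09775.

## A. Proofs in Section 5

### A.1 Regret Analysis of Cross-UCB

**Theorem 4.** Suppose that, given the past, $g_t=g$ and $y_t=z$, the law of $\ell_t$ depends only on $(g,z)$. Suppose also that, for $y,z\in\operatorname{supp}\rho$, the value $\ell_t(y)$ is $\nu$-sub-Gaussian with mean $\langle w_{g,y},\phi(z)\rangle$, where $\|w_{g,y}\|\le1$ and $\langle w_{g,y},\phi(y)\rangle=s_g(y)$. Then, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le23\,\eta\nu\sqrt{G\Gamma T}+8G\Gamma+4.$$

Under Assumption 1, response labels satisfy these conditions with $\nu=\sigma$. By Lemma 1 and conditioning on $x_t$, the labels (3) satisfy them with $\nu^2=\sigma^2+\pi\gamma^2/(2b)$. This gives Theorem 1.

*Proof.* **1. Independence.** Condition on the prompts. For each $(t,g,m)$, draw in advance an independent label from the law of $(g,y_t)$. Give it to the algorithm if it queries $g$ at stage $m$ of round $t$. This leaves the law of the chosen models unchanged.

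Whether a round reaches stage $m$, and with which active models, depends only on earlier stages. The decision to stop at stage $m$ uses only widths. By induction, the sets $\Psi_g^m$ at all times are determined by the prompts and the labels of stages below $m$. Given these, the labels indexed by $\Psi_g^m$ are independent and have their original laws.

**2. Confidence intervals.** Fix $(t,g,m)$ and write $y=y_t$. Let $\Phi$ have rows $\phi(y_i)^\top$ for $i\in\Psi_g^m$, and let $U=\Phi^\top\Phi+\nu^2I$. Then $\beta=\Phi U^{-1}\phi(y)$ and
$$\widehat\sigma_g^2=\nu^2\phi(y)^\top U^{-1}\phi(y)=\nu^4\|U^{-1}\phi(y)\|^2+\nu^2\|\beta\|^2.$$
The conditional bias of $\widehat\mu_g$ is $-\nu^2w_{g,y}^\top U^{-1}\phi(y)$, whose magnitude is at most $\widehat\sigma_g$. Its noise is sub-Gaussian with parameter $\nu\|\beta\|\le\widehat\sigma_g$. A union bound shows that, with probability at least $1-\delta$, we have $|\widehat\mu_g-s_g(y_t)|\le\eta\widehat\sigma_g$ for all $(t,g,m)$.

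On this event a best model is never deactivated, and every survivor of stage $m$ has gap at most $2^{2-m}$. So a query at stage $m$ costs at most $2^{3-m}$. The rounds that pass all stages cost at most $4$ in total.

**3. Summing over stages.** Each addition to $\Psi_g^m$ raises its log-determinant by
$$\log(1+\widehat\sigma_g^2/\nu^2)\ge(1+4^m\eta^2\nu^2)^{-1}.$$
Hence $|\Psi_g^m|\le\Gamma(1+4^m\eta^2\nu^2)$. For any $\Delta>0$, the stages with $2^{-m}\le\Delta$ cost at most $8\Delta T$. The other stages cost at most $8G\Gamma+16G\Gamma\eta^2\nu^2/\Delta$. Take $\Delta=\eta\nu\sqrt{2G\Gamma/T}$. ∎

### A.2 Auxiliary Lemma

**Lemma 1.** Given $x_t$, the label (3) at $y$ has mean $s(y,x_t)$ and is $\gamma\sqrt{\pi/(2b)}$-sub-Gaussian.

*Proof.* Put $v=v_{x_t}$ and write $a_y=\langle a_y,v\rangle v+a_\perp$. Each summand in (3) has the law of $\langle a_y,v\rangle|Z_1|+\|a_\perp\|Z_2$, where $Z_1,Z_2$ are independent standard normals. This has mean $\sqrt{2/\pi}\,\langle a_y,v\rangle$. It is a $\gamma$-Lipschitz function of $(Z_1,Z_2)$, so it is $\gamma$-sub-Gaussian. Average the $b$ independent summands. ∎

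## B. Proofs in Section 6.1

### B.1 Minimax Regret for the CLIPScore

**Theorem 5.** Let $q\ge0$ and $b\ge1$ be integers, $2(q+2)/d\le\sigma^2\le1$, and $T\ge Gd^{2q+2}$. Set $V_{\rm score}=\sigma^2d$, $V_b=\sigma^2+1/b$ and $V_{\rm resp}=\sigma^2$. On $\mathcal C(d,q,\sigma)$, each of the three records satisfies
$$c_q\sqrt{VGd^qT}\le R\le C_q\sqrt{VGd^qT}\,\log T,$$
where $c_q,C_q>0$ depend only on $q$.

*Proof.* **1. Upper bounds.** Apply Theorem 4 with $\delta=1/T$. For the response and bit records use $k_q$, whose feature dimension is at most $(d+1)^q$.

For the score record use constant labels $\ell_t\equiv s(y_t,x_t)$, features $\sqrt d\,y\otimes\phi(y)$, weights $W_g/\sqrt d$ and $\nu=\sigma$. The weights have Frobenius norm at most one, and the feature dimension is at most $d(d+1)^q$.

In each case $\nu^2\Gamma=O_q(Vd^q\log T)$ and $\eta=O(\sqrt{\log T})$. The additive terms are absorbed because $\nu^2T\ge Gd^{q+1}$.

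**2. Hard prompts.** Let $n=\lfloor(d-1)/(q+2)\rfloor$, so that $(q+2)n\le d\le2(q+2)n$ and $1/n\le\sigma^2$. Choose orthonormal vectors $e_*$ and $e_{l,i}$, for $0\le l\le q+1$ and $i\in[n]$. For $i\in[n]$ and $j\in[n]^q$, define
$$y_{ij}=\frac{e_*+e_{0,i}+\sum_{l=1}^qe_{l,j_l}}{\sqrt{q+2}}.$$
The distribution $\rho$ will be uniform on $N$ of these prompts. A model has a parameter $\theta_{ij}\in\{0,1\}$ for each prompt in use. All other entries of $\theta$ are zero.

**3. Hard generators.** The response to $y_{ij}$ is
$$x=\tfrac12e_*+\sum_{i'}u_{i'}e_{0,i'}+\sqrt{\frac{3/4-\|u\|^2}{n}}\sum_{i'}\pm e_{q+1,i'}.\tag{4}$$
The last sum has independent fair signs and makes $x$ a unit vector. Each coordinate of $u$ is of one of two types:

- A *noisy* coordinate is $u_{i'}=\alpha\zeta_{i'}$, where $\zeta_{i'}$ is an independent sign with mean $\tau\theta_{i'j}$.
- Every other coordinate is $u_{i'}=\alpha\tau\theta_{i'j}$.

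We use three constructions, and set $\tau^2=GN/(2000BT)$ in each.

| Record | Prompts in use | $N$ | Noisy coordinates at $y_{ij}$ | $\alpha$ | $B$ |
|---|---|---|---|---|---|
| Score | all | $n^{q+1}$ | only $i$ | $\sigma/4$ | $1$ |
| Response | those with $i=1$ | $n^q$ | only $i$ | $\sigma/4$ | $1$ |
| $b$ bits | all | $n^{q+1}$ | all | $1/(2\sqrt n)$ | $b$ |

**4. Membership in the class.** The condition on $T$ gives $\tau^2n^{q+1}(q+2)^q\le1/2000$. Hence $\tau\le1/2$ and $\|u\|\le1/2$.

The norm $\|u\|$ is deterministic given $\theta$ and the prompt. So $x$ has independent coordinates, each lying in an interval of length at most $2\sigma$. Hoeffding's lemma gives the sub-Gaussian condition.

Let $F_j(y)=(q+2)^{q/2}\prod_{l=1}^q\langle y,e_{l,j_l}\rangle$, so that $F_j(y_{ij'})=\mathbf 1\{j=j'\}$. On $\operatorname{supp}\rho$, the mean response is
$$\tfrac12e_*+\alpha\tau\sum_{i,j}\theta_{ij}F_j(y)\,e_{0,i}.$$
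The $F_j$ have orthogonal weight vectors of squared norm $(q+2)^q/q!$, and the constant function has a unit weight vector. Therefore
$$\|W\|_{\rm op}^2\le\|W\|_F^2\le\tfrac14+\alpha^2\tau^2n^{q+1}(q+2)^q\le1.$$

The score at $y_{ij}$ is $(\tfrac12+u_i)/\sqrt{q+2}\ge0$. Its mean is $(\tfrac12+\alpha\tau\theta_{ij})/\sqrt{q+2}$.

**5. Information in one record.** We apply Lemma 2 with independent Bernoulli$(1/G)$ entries. Let $A_y=A'_y=\{\theta_y=1\}$, and let $\theta^y$ be $\theta$ with entry $y$ set to one. Conditions (a) and (b) hold with $\Delta=\alpha\tau/\sqrt{q+2}$. For (c), fix the queried prompt $z=y_{ij}$.

- In the first construction, the score is a function of the single sign $\zeta_i$. Only $y=z$ affects its law.
- In the second, the whole response is a function of $\zeta_1$ and independent fair signs. Again only $y=z$ matters.
- In the third, $\|u\|=1/2$ always, so the record is a randomized $b$-bit function of $(\zeta_{i'})_{i'\le n}$. Only the prompts $y=y_{i'j}$ matter.

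Apply Lemma 3, using one sign and data processing in the first two cases. The average divergence in (c) is at most $2B\tau^2/N=G/(1000T)$.

**6. Putting the bounds together.** Lemma 2 gives regret at least $c_q\alpha\sqrt{GNT/B}$. For the three constructions this has order
$$\sigma\sqrt{Gn^{q+1}T},\qquad\sigma\sqrt{Gn^qT},\qquad\sqrt{Gn^qT/b}.$$
Finally $R_b\ge R_{\rm resp}$, since a learner that keeps responses can simulate any encoder. ∎

### B.2 Proof of Proposition 1

The upper bound is Theorem 4 with $\Gamma=O(d\log T)$.

For the lower bound, we modify the score construction with $q=1$ and $\alpha=1/4$. Put $m=\min\{n,\lfloor\sqrt{T/(Gn)}\rfloor\}\ge1$. Use only the prompts $y_{ij}$ whose indices lie in $\lfloor n/m\rfloor$ disjoint diagonal $m\times m$ blocks. Then $nm/2\le N\le nm$. Each entry of $\theta$ in these blocks is independently $+1$ or $-1$ with probability $1/G$ each, and zero otherwise.

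An $m\times m$ matrix with independent centered entries in $[-1,1]$ has expected operator norm at most $C_0\sqrt m$, for an absolute constant $C_0$ (Vershynin, 2018, Theorem 4.4.5). Let $L=100C_0+2$. By Markov's inequality, a given block has norm at most $L\sqrt m-2$ with probability at least $0.99$.

Let $\widetilde\theta$ be $\theta$ with every block of norm above $L\sqrt m$ set to zero. Generate responses by (4) from $\widetilde\theta$, with $\tau^2=GN/(6000L^2T)$. Since $Gnm^2\le T$, we have $\|\alpha\tau\widetilde\theta\|_{\rm op}\le0.01$. Hence $\|u\|\le1/2$ and $\|W\|_{\rm op}\le1/2+0.01\sqrt3\le1$, so the instance belongs to the class.

Let $A_y=\{\theta_y=1\}$ and $A'_y=\{\widetilde\theta_y=1\}$. The map $\theta\mapsto\theta^y$ sets entry $y$ to one if its block has norm at most $L\sqrt m-2$, and otherwise does nothing. The change raises the block norm by at most $2$, so the block is retained both before and after it. Conditions (a) and (b) of Lemma 2 follow, with $\Delta=\alpha\tau/\sqrt3$.

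The law of the score at $z$ changes only if $y=z$. In that case the divergence is at most the $\chi^2$-divergence, which is at most $4\tau^2/(1-\tau^2)\le6\tau^2$. So (c) holds. The regret is at least $c\sqrt{GnmT}$, which is the claimed bound. ∎

### B.3 Auxiliary Lemmas

**Lemma 2 (An Assouad-type bound).** Let $\rho$ have finite support. Let each parameter $\theta$ define a model with mean score $s_\theta$, and let $\Pi$ be a prior. Suppose that each $y\in\operatorname{supp}\rho$ has sets $A'_y\subseteq A_y$ and a randomized map $\theta\mapsto\theta^y$ with the following properties.

- **(a)** $\Pi(A_y)=1/G$ and $\Pi(A'_y)\ge0.9/G$. Moreover, $s_\theta(y)\ge s_{\theta'}(y)+\Delta$ whenever $\theta\in A'_y$ and $\theta'\notin A_y$.
- **(b)** If $\theta\sim\Pi$, the law of $\theta^y$ is within total variation $0.01$ of $\Pi(\cdot\mid A_y)$.
- **(c)** For every $\theta$, queried prompt and permitted deterministic record map, the record's law $Q_\theta$ satisfies $\mathbb E\,\mathrm{KL}(Q_\theta\|Q_{\theta^y})\le G/(1000T)$. The expectation is over $y\sim\rho$ and the randomized map.

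If the $G$ models are drawn independently from $\Pi$, then every learner has expected regret at least $\Delta T/20$.

*Proof.* Fix the learner's seed and a round $t$. Write $g_t=\pi(H,y_t)$, where $H$ is the earlier history. Let $\mathbb P_{\boldsymbol\theta}$ be the law of $H$ under $\boldsymbol\theta=(\theta_1,\dots,\theta_G)$. Let $D_{g,y}$ be the divergence $\mathrm{KL}(\mathbb P_{\boldsymbol\theta}\|\mathbb P_{\boldsymbol\theta'})$, where $\boldsymbol\theta'$ replaces $\theta_g$ by $\theta_g^y$. By the chain rule,
$$D_{g,y}=\sum_{t'<t}\mathbb E_{\boldsymbol\theta}\big[\mathbf 1\{g_{t'}=g\}\,\mathrm{KL}(Q_{\theta_g}\|Q_{\theta_g^y})\big],$$
where $Q$ uses the prompt and record map of round $t'$. The measure $\mathbb P_{\boldsymbol\theta}$ does not depend on $y$, so (c) gives $\sum_g\mathbb ED_{g,y}\le G/1000$.

By (b) and Pinsker's inequality, for each $y$,
$$\mathbb P(\pi(H,y)=g\mid\theta_g\in A_y)\le\mathbb P(\pi(H,y)=g)+0.01+\mathbb E\big[\sqrt{D_{g,y}/2}\mid y\big].$$
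Multiply by $\Pi(A_y)=1/G$, sum over $g$, and average over $y\sim\rho$. Since $y_t$ is independent of $(\boldsymbol\theta,H)$, Jensen's inequality yields
$$\mathbb P(\theta_{g_t}\in A_{y_t})\le\frac1G+0.01+\frac1{\sqrt{2000}}<0.54.$$
Some model lies in $A'_{y_t}$ with probability at least $1-e^{-0.9}>0.59$. So round $t$ costs at least $\Delta$ with probability at least $0.05$. ∎

**Lemma 3.** Let $\zeta_1,\dots,\zeta_n$ be independent signs with means $\tau\theta_i$, where $\theta\in\{0,1\}^n$ and $0\le\tau\le1/2$. Let $Q_\theta$ be the law of a randomized $b$-bit function $r$ of $\zeta$. Let $\theta^i$ be $\theta$ with entry $i$ set to one. Then $\sum_i\mathrm{KL}(Q_\theta\|Q_{\theta^i})\le2b\tau^2$.

*Proof.* Only indices with $\theta_i=0$ contribute. For these, $Q_{\theta^i}(r)/Q_\theta(r)=1+\tau m_i(r)$, where $m_i(r)=\mathbb E_\theta[\zeta_i\mid r]$ has mean zero. Use $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, followed by Pinsker's inequality:
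$$\mathrm{KL}(Q_\theta\|Q_{\theta^i})\le\tau^2\,\mathbb Em_i^2\le2\tau^2I(\zeta_i;r).$$
By independence, $\sum_iI(\zeta_i;r)\le I(\zeta;r)\le b\log2$. ∎

## C. Proofs in Section 6.2

### C.1 Minimax Regret for Finite Score Tables

**Theorem 6.** There are absolute constants $c,C>0$ such that, on $\mathcal T(s,p)$ and for all $T\ge T_0(s,p,G)$,
$$c\,\omega(s)\le\frac{R_{\rm resp}}{\sqrt{GpT}}\le C\,\omega(s)\sqrt{\log(eG)},$$
$$\frac{c\,\gamma(s)}{\log(eG)}\le\frac{R_1}{\sqrt{GpT}}\le C\,\gamma(s)\sqrt{\log(eG)}.$$

Up to logarithms and scaling, the first line is the disjoint-clique case of Balseiro et al. (2019). We include it because the comparison with the second line needs bounds free of $\log T$.

*Proof.* Assume $T\ge Gp$ and $\omega(s)>0$, since the case $\omega(s)=0$ is trivial.

**1. Upper bounds.** Use response labels with $\nu=\omega(s)$, or the labels (3) with $b=1$ and $\nu=2\gamma(s)$. For each model and category, draw its sequence of labels in advance. These labels are i.i.d., unbiased, $\nu$-sub-Gaussian and independent of the prompts.

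We use a doubling version of the MOSS index (Audibert & Bubeck, 2009). In each category, first query every model once. Afterwards, for each model, let $n$ be the largest power of two not exceeding its count in the current category. Its index is the average of its first $n$ labels at the current prompt, plus
$$\chi_n=2\nu\sqrt{\log_+(T/(pn))/n}.$$
Query a model with the largest index.

Fix a prompt. Let $E$ be the largest value of $(|\text{average}-\text{mean}|-\chi_n)_+$ over all models and all powers of two $n$. Integrating the sub-Gaussian tail gives
$$\mathbb EE^2\le G\sum_{n=1,2,4,\dots}\frac{4\nu^2}n\min\{1,(pn/T)^2\}\le\frac{16\nu^2Gp}T.$$
An index round costs at most $2\chi_n+2E$, where $n$ belongs to the chosen model. The terms $2E$ contribute at most $8\nu\sqrt{GpT}$ in expectation.

Put $n_0=T/(Gp)$. The bonuses with $n\ge n_0$ sum to at most $2\nu\sqrt{GpT\log G}$. Each triple (model, category, $n$) is charged at most $n$ times. So the remaining bonuses sum to at most
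$$2\nu Gp\sum_{i\ge0}\sqrt{2^{-i}n_0(\log G+i+1)}=O\big(\nu\sqrt{GpT\log(eG)}\big).$$
The initial queries cost at most $2\nu Gp$. Both upper bounds follow.

**2. Lower bound for responses.** Choose $y,x_+,x_-$ with $s(y,x_+)-s(y,x_-)=2\omega(s)$, and let $\rho$ be uniform on $[p]\times\{y\}$. In category $j$, a model outputs $x_\zeta$ for a sign $\zeta$ with mean $\tau\theta_j$. Take independent $\theta_j\sim\text{Bernoulli}(1/G)$ and $\tau^2=Gp/(2000T)$. Lemmas 2 and 3 apply as in Appendix B.1, with $\Delta=\omega(s)\tau$.

**3. Hard models for one bit.** Take $\Lambda,\rho_1,\mu,h,e_y,D$ from Lemma 4, and let $\rho=\mathrm{Unif}[p]\times\rho_1$. Let $\overline F$ be the standard normal tail. Define $t_0\in[0,\sqrt{2\log G}]$ by $\overline F(t_0)=1/G$, and set
$$\kappa=\frac1{20(t_0+2)},\qquad L=t_0+6,\qquad\varepsilon^2=\frac{Gp\Lambda}{8000L^2T}.$$

A model has a standard Gaussian parameter $\theta=(\theta_j)_{j\le p}\in(\mathbb R^N)^p$. Fix a radius $R_0$, independent of $T$, with $\mathbb P(\|\theta\|>R_0-L)\le0.001/G$. In category $j$, the response law is $(1+\varepsilon h_{\theta_j})\mu$ if $\|\theta\|\le R_0$, and $\mu$ otherwise. For large $T$ we have $|\varepsilon h_{\theta_j}|\le1/2$ on this ball, so these are probability distributions.

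Write $Z=\langle e_y,\theta_j\rangle$. The mean score at $(j,y)$ is
$$\mathbb E_\mu s(y,x)+\varepsilon\sqrt{D(y)}\;Z\,\mathbf 1\{\|\theta\|\le R_0\}.$$

**4. Checking Lemma 2.** For the prompt $(j,y)$, let $A=\{Z>t_0\}$ and $A'=\{Z>t_0+\kappa,\ \|\theta\|\le R_0\}$. The normal hazard rate is increasing, and is at most $u+1$ at $u\ge0$. Hence $\overline F(t_0+\kappa)\ge e^{-1/20}/G\ge0.95/G$. Since $t_0\ge0$, condition (a) holds with $\Delta=\varepsilon\kappa\sqrt{\Lambda/2}$.

To define the map, draw an independent standard normal $Z'$ conditioned on $Z'>t_0$. Replace $\theta_j$ by $\theta_j+(Z'-Z)e_y$, unless $|Z'-Z|>L$ or $\|\theta\|>R_0-L$. Without these exceptions, the result would have law $\Pi(\cdot\mid A)$. The exceptions have probability at most
$$\mathbb P(|Z|>3)+\mathbb P(Z'>t_0+3)+0.001\le4\overline F(3)+0.001<0.01.$$
This proves (b).

A one-bit encoder partitions $\mathcal X$ into sets $X_0,X_1$. The record's law changes only if the replacement occurs and the queried category is $j$. Both parameters then lie in the ball. Bounding KL by $\chi^2$, and omitting sets of $\mu$-measure zero, gives
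$$\mathrm{KL}\le2\varepsilon^2L^2\sum_{r\in\{0,1\}}\frac{\langle h_{e_y},\mathbf 1_{X_r}\rangle_\mu^2}{\mu(X_r)}.$$
By Lemma 4, the average over $(j,y)\sim\rho$ is at most $8\varepsilon^2L^2/(p\Lambda)=G/(1000T)$. This proves (c).

Lemma 2 now gives $R_1\ge c\,(\kappa/L)\Lambda\sqrt{GpT}$. The claim follows from $\Lambda\ge\gamma(s)/3$ and $L/\kappa=O(\log(eG))$. ∎

### C.2 Auxiliary Lemma

For a real matrix $M$, let $\gamma_2(M)$ be the minimum of $\max_y\|a_y\|\cdot\max_x\|v_x\|$ over factorizations $M(y,x)=\langle a_y,v_x\rangle$. We use the following dual formula (Lee et al., 2008):
$$\gamma_2(M)=\max_{\rho_0,\mu_0}\big\|\operatorname{diag}(\rho_0)^{1/2}M\operatorname{diag}(\mu_0)^{1/2}\big\|_{\rm tr}.\tag{5}$$
The maximum is over probability vectors, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

**Lemma 4.** Let $s$ be a finite table with $\gamma(s)>0$. There exist:

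- a number $\Lambda\ge\gamma(s)/3$ and distributions $\rho_1$ on $\mathcal Y_0$ and $\mu$ on $\mathcal X$;
- a linear map $\theta\mapsto h_\theta$ from some $\mathbb R^N$ to the mean-zero functions in $L^2(\mu)$;
- unit vectors $e_y\in\mathbb R^N$ and numbers $D(y)\ge\Lambda/2$, for $y\in\operatorname{supp}\rho_1$,

such that, for all these $y$, all $\theta$ and all $\psi\in L^2(\mu)$,
$$\mathbb E_\mu[s(y,x)h_\theta(x)]=\sqrt{D(y)}\,\langle e_y,\theta\rangle,\qquad\mathbb E_{y\sim\rho_1}\langle h_{e_y},\psi\rangle_\mu^2\le\frac2\Lambda\|\psi\|_\mu^2.$$

*Proof.* **1. Centering.** Fix $x_0$ and let $M(y,x)=s(y,x)-s(y,x_0)$. Then $\gamma_2(M)\ge\gamma(s)$, because vectors of norm at most one can be padded to unit length. Let $\rho_0,\mu_0$ attain (5), and put $\mu=(\mu_0+\delta_{x_0})/2$.

Define $S$, from the mean-zero functions in $L^2(\mu)$ to $L^2(\rho_0)$, by $(Sh)(y)=\mathbb E_\mu[s(y,x)h(x)]$. For $f\in L^2(\mu_0)$, let $Jf$ be the density of $f\mu_0-(\mathbb E_{\mu_0}f)\delta_{x_0}$ with respect to $\mu$. It has mean zero, and $\|Jf\|_\mu\le2\sqrt2\,\|f\|_{\mu_0}$.

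We have $(SJf)(y)=\mathbb E_{\mu_0}[M(y,x)f(x)]$, so $\|SJ\|_{\rm tr}=\gamma_2(M)$. Therefore $\Lambda:=\|S\|_{\rm tr}\ge\gamma(s)/3$.

**2. Choosing the directions.** Take a singular value decomposition $S=\sum_{i\le N}\lambda_i\,u_i\otimes v_i$ with all $\lambda_i>0$. Define
$$D(y)=\sum_i\lambda_iu_i(y)^2,\qquad h_\theta=\sum_i\frac{\theta_iv_i}{\sqrt{\lambda_i}},\qquad e_y=\Big(\frac{\sqrt{\lambda_i}\,u_i(y)}{\sqrt{D(y)}}\Big)_{i\le N}.$$
The first identity follows by substitution.

Let $\rho_1(y)$ be proportional to $\rho_0(y)D(y)\mathbf 1\{D(y)\ge\Lambda/2\}$. Since $\mathbb E_{\rho_0}D=\Lambda$, the normalizing constant is at least $\Lambda/2$. As $h_{e_y}=D(y)^{-1/2}\sum_iu_i(y)v_i$, orthonormality gives
$$\mathbb E_{\rho_1}\langle h_{e_y},\psi\rangle_\mu^2\le\frac2\Lambda\,\mathbb E_{\rho_0}\Big(\sum_iu_i(y)\langle v_i,\psi\rangle_\mu\Big)^2=\frac2\Lambda\sum_i\langle v_i,\psi\rangle_\mu^2\le\frac2\Lambda\|\psi\|_\mu^2.\qquad∎$$
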